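# Evaluating False-Name-Limiting Methods Beyond Two Alternatives

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that each voter in an election casts an independent, identically distributed number of copies of her vote. Waggoner, Xia, and Conitzer showed that, in large and close elections between two alternatives, the distribution with the higher ratio of mean to standard deviation is more likely to produce the correct winner. We ask which voting rules obey this criterion when there are three or more alternatives and every ranking has a non-vanishing share of the electorate. Positional scoring rules do. Among neutral hyperplane rules with connected winning regions, they are the only ones, up to their behavior on boundary profiles. Under any other such rule, for any two distributions with different ratios, there are large elections in which the lower ratio is more accurate by a constant. We also show that every anonymous Condorcet-consistent rule violates the criterion for some pair of distributions. Finally, under STV with sufficiently many alternatives, the higher ratio can give accuracy near 0 while the lower ratio gives accuracy near 1.

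## Introduction

An online election can rarely guarantee that each person votes once. Voting rules that remove the incentive to use false names are extremely restrictive (Conitzer 2008), so designers turn to partial defenses such as CAPTCHAs and registration requirements. Waggoner, Xia, and Conitzer (2012) model such a *false-name-limiting method* by the distribution of the number of votes that one person casts. For two alternatives, they prove that a single statistic ranks the methods in large, close elections: the higher the ratio $\mu/\sigma$ of mean to standard deviation, the more likely the correct outcome. They announce an extension to single-peaked preferences and leave general domains open.

This criterion looks as though it should survive any change of voting rule. After rescaling, the votes cast are the true profile plus approximately Gaussian noise, whose magnitude is proportional to $\sigma/\mu$. The criterion then says only that less noise is better. Random turnout is a special case of the model, and there it says that higher turnout is better. For which rules is this true?

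The closest earlier results concern variable electorates. Young (1975) characterizes scoring rules by anonymity, neutrality, continuity, and consistency under the merging of electorates. Condorcet-consistent rules violate consistency (Young and Levenglick 1978), and with four or more alternatives they can reward a voter for abstaining (Moulin 1988); see Brandt, Dong, and Peters (2024) for three alternatives. These results compare different profiles. We keep the true profile fixed and vary the amount of unbiased noise.

Random perturbations of elections have also been studied experimentally (Boehmer et al. 2022), computationally (Imber and Kimelfeld 2021), and as a way of escaping axiom violations (Flanigan, Halpern, and Psomas 2022). We use the geometric view of Mossel, Procaccia, and Rácz (2013), who study *hyperplane rules* at the scale of $\sqrt n$ votes. These are the generalized scoring rules of Xia and Conitzer (2008), and they include most rules in use. We know of no earlier characterization or impossibility theorem based on the requirement that less noise be better.

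**Our contributions.** We consider large elections in which every ranking has a non-vanishing share. A *reversal* is a sequence of such elections in which the method with the lower ratio is more accurate by a constant.

First, we show that positional scoring rules have no reversals, and that the strict comparison of Waggoner, Xia, and Conitzer extends to them (Theorem 1).

Second, we prove a converse. If a neutral hyperplane rule with connected winning regions avoids reversals for even one pair of methods with different ratios, then it is a scoring rule away from its boundaries (Theorem 2). In particular, plurality with runoff, STV, and Bucklin have reversals for every such pair.

Third, we show that every anonymous Condorcet-consistent rule has a reversal for some pair of methods, already with three alternatives (Theorem 3). This requires no neutrality, homogeneity, or geometric regularity.

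Finally, we show that reversals under STV can have size arbitrarily close to 1, for any two methods with different ratios, if there are enough alternatives (Theorem 4).

## Preliminaries

There are $m\ge3$ alternatives and $d=m!$ rankings. A *profile* $P\in\mathbb Z_{\ge0}^d$ gives the number of supporters of each ranking. A *rule* $F$ maps profiles to alternatives, so all our rules are anonymous and deterministic. A sequence of profiles is *diverse* if the number of supporters $n$ tends to infinity and each ranking has $\Omega(n)$ supporters.

An *individual vote distribution* $\pi$ is a distribution on $\mathbb Z_{\ge0}$ with mean $\mu>0$, standard deviation $\sigma>0$, and finite third moment. Its *noise level* is $\tau=\sigma/\mu$. Each supporter independently draws a number from $\pi$ and casts that many copies of her ranking. If $V$ is the resulting profile of votes, the *accuracy* is
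$$\operatorname{acc}(\pi,P)=\Pr[F(V)=F(P)].$$

A pair $(\pi_1,\pi_2)$ is *ranked* if $\tau_1<\tau_2$, so that the criterion prefers $\pi_1$. A *reversal of size* $\epsilon>0$ for a ranked pair is a diverse sequence along which
$$\liminf\,\big(\operatorname{acc}(\pi_2,P)-\operatorname{acc}(\pi_1,P)\big)\ge\epsilon .$$

A *scoring rule* is given by a nonconstant vector $s\in\mathbb R^m$. Alternative $a$ receives $s_i$ points from each vote that ranks it in position $i$, for a total $S_a(P)$. An alternative with the highest total wins, and ties are broken arbitrarily.

Let $O$ be the open positive orthant of $\mathbb R^d$. Removing finitely many hyperplanes through the origin divides $O$ into open convex cones, called *cells*. We call $F$ a *hyperplane rule* if, for some such division, all profiles in a cell have the same winner. We impose nothing on profiles outside the cells.

The *winning region* $C_a$ is the set of points of $O$ that lie in the closure of no cell won by another alternative. The winning regions are disjoint open cones, and $C_a$ contains every cell won by $a$. The rule is *connected* if each $C_a$ is connected. It is *neutral* if $C_{\rho a}=\rho C_a$ for every permutation $\rho$ of the alternatives.

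Given a *base point* $p\in O$, we let $Z$ be a Gaussian vector with independent coordinates $Z_r\sim N(0,p_r)$. For $x\in\mathbb R^d$ we let
$$P_n(x)=\lfloor np+\sqrt n\,x\rfloor ,$$
rounding coordinatewise and replacing negative entries by 0. For bounded $x$, these profiles are diverse.

We use two standard facts about $u(x,t)=\mathbb E\,g(x+tZ)$, where $g$ is measurable with values in $[0,1]$. For fixed $t>0$, it is smooth in $x$ with bounded second derivatives. For fixed $x$,
$$u(x,t)-u(0,t)\to0\quad\text{as }t\to\infty, \tag{1}$$
because $x/t+Z$ converges to $Z$ in total variation.

## Evaluation under Scoring Rules

We begin with the rules for which the criterion is valid.

**Theorem 1** *Let $F$ be a scoring rule and let $(\pi_1,\pi_2)$ be ranked. Along every diverse sequence,*
$$\operatorname{acc}(\pi_1,P)\ge\operatorname{acc}(\pi_2,P)-O(1/\sqrt n).$$
*If the winner's lead in points over the runner-up is $\omega(1)$ and $O(\sqrt n)$, then $\operatorname{acc}(\pi_1,P)>\operatorname{acc}(\pi_2,P)$ for all large $n$.*

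In other words, the two-alternative theorem of Waggoner, Xia, and Conitzer carries over with the same range of margins. The proof is a multivariate version of theirs.

**Proof:** We use the following theorem of Bentkus (2005). Suppose that independent centered vectors $X_i\in\mathbb R^d$ have a sum with invertible covariance $\Sigma$. Then this sum and $N(0,\Sigma)$ give every convex set the same probability up to $c\,d^{1/4}\sum_i\mathbb E|\Sigma^{-1/2}X_i|^3$, where $c$ is an absolute constant.

Let $G\sim N(0,\operatorname{diag}P)$. Along a diverse sequence, the theorem lets us replace $V/\mu$ by $P+\tau G$ on convex sets, with error $O(1/\sqrt n)$.

Let $a=F(P)$. For $b\ne a$, put $\Delta_b=S_a(P)-S_b(P)\ge0$ and $Y_b=(S_b(G)-S_a(G))/\sqrt n$. The event $F(V)=a$ lies between an open convex polyhedron and its closure, so
$$\operatorname{acc}(\pi,P)=\Pr\Big[Y_b<\frac{\Delta_b}{\tau\sqrt n}\text{ for all }b\ne a\Big]+O(1/\sqrt n). \tag{2}$$
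The event in (2) shrinks as $\tau$ grows. This proves the first claim.

For the second, we note that the functionals $S_b-S_a$, $b\neq a$, are linearly independent. Indeed, suppose that $\sum_b c_bS_b=0$ with $\sum_bc_b=0$. Exchanging two alternatives between positions with different scores shows that all $c_b$ are equal, and hence zero. By diversity, the density of $Y$ is therefore bounded below on each bounded set, uniformly for large $n$.

Let $b$ be the runner-up. Consider the box in which $Y_b$ lies between $\Delta_b/(\tau_2\sqrt n)$ and $\Delta_b/(\tau_1\sqrt n)$ and all other coordinates lie in $(-1,0)$. It is counted in (2) for $\pi_1$ but not for $\pi_2$. Its probability is $\Omega(\Delta_b/\sqrt n)$, which eventually exceeds the error terms. ■

The next example shows what can happen under other rules.

**Example 1** Use plurality with runoff, with 500,010 supporters of $a\succ b\succ c$, 250,150 of $b\succ a\succ c$, and 249,850 of $c\succ b\succ a$. The correct winner is $a$. It loses when $b$ both reaches the runoff and wins it. These two events are almost independent, and the normal approximation to the accuracy is
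$$1-\Phi\Big(\frac{300}{707\,\tau}\Big)\,\Phi\Big(-\frac{10}{1000\,\tau}\Big).$$

| Votes cast by one supporter | $\mu/\sigma$ | Approximate accuracy |
|---|---|---|
| 1 with probability 0.8, otherwise 2 | 3 | 0.56 |
| 1 with probability 0.9, otherwise 3 | 2 | 0.61 |
| 1 with probability 0.9, otherwise 0 | 3 | 0.56 |
| 1 with probability 0.1, otherwise 0 | 1/3 | 0.72 |

The first two rows are the methods that Waggoner, Xia, and Conitzer use to motivate their criterion. The last two show that 10% turnout is more accurate here than 90% turnout. More noise gives $a$ a second way to win, by facing $c$. ■

## Evaluation under Hyperplane Rules

We now show that, within a broad class, only scoring rules avoid this behavior.

**Theorem 2** *Let $F$ be a neutral, connected hyperplane rule. If there is a ranked pair for which $F$ has no reversal, then $F$ agrees with a scoring rule on all cells.*

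Thus a rule in this class either agrees with a scoring rule on all cells or has a reversal for every ranked pair.

We first describe an arbitrary hyperplane rule near a base point $p\in O$. If $x$ lies on none of the hyperplanes through $p$, let $f_p(x)$ be the winner of the cell containing $p+\delta x$ for small $\delta>0$. This function is invariant under positive scaling of $x$. Put
$$u_a(x,t)=\Pr[f_p(x+tZ)=a].$$

**Lemma 1** *Let $F$ be a hyperplane rule. If $f_p(x)=a$, then $\operatorname{acc}(\pi,P_n(x))\to u_a(x,\tau)$. If $F$ has no reversal for a ranked pair with $\tau_2/\tau_1=\lambda$, then*
$$u_a(x,t)\ge u_a(x,\lambda t) \tag{3}$$
*for all $t>0$ and all $x$ in the closure of $\{f_p=a\}$.*

**Proof:** For large $n$, we have $F(P_n(x))=a$. Write $V/(\mu n)=p+Y_n/\sqrt n$. By the Central Limit Theorem, $Y_n$ converges in distribution to $x+\tau Z$, which gives the hyperplanes probability zero. With probability tending to 1, we have $F(V)=f_p(Y_n)$. This proves the first claim.

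If there is no reversal, it follows that $u_a(x,\tau_1)\ge u_a(x,\tau_2)$ whenever $f_p(x)=a$. Replacing $x$ by $\tau_1x/t$ gives (3), and continuity extends it to the closure. ■

**Proof of Theorem 2:** We may assume (3) at every base point. We use three further lemmas. The first says that no alternative can be an odds-on favorite at a base point without being certain to win.

**Lemma 2** *There are no $p\in O$ and $a$ with $\frac12<\Pr[f_p(Z)=a]<1$.*

**Proof:** Suppose that this probability is strictly between 0 and 1. Follow a generic segment from a point where $f_p=a$ to a point where $f_p\ne a$. We find a point $x$ that lies on exactly one hyperplane through $p$, with $f_p=a$ on exactly one side near $x$.

As $t\to0$, we have $u_a(x,t)\to\frac12$. As $t\to\infty$, we have $u_a(x,t)\to\Pr[f_p(Z)=a]$ by (1) and scale invariance. By (3), $u_a(x,\lambda^j)$ is nonincreasing in $j\in\mathbb Z$. Hence $\Pr[f_p(Z)=a]\le\frac12$. ■

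The next step adapts the classical argument from local to global convexity (Tietze 1928).

**Lemma 3** *Each $C_a$ is convex.*

**Proof:** Any two points of a connected open set are joined by a polygonal path in that set. So it suffices to show that $[x,y]\cup[y,z]\subseteq C_a$ implies $[x,z]\subseteq C_a$. Call a cell *bad* if its winner is not $a$, and suppose that $[x,z]$ meets the closure of a bad cell.

Small changes to $x,y,z$ keep the first two segments in $C_a$. After a small translation, $[x,z]$ meets a bad cell itself. After a further generic perturbation, we may also assume the following.

- The three points lie on no hyperplane, and they span an affine plane $\Pi$ with direction space $\Pi_0$.
- Every intersection $E$ of hyperplanes that meets $\Pi$ satisfies $E+\Pi_0=\mathbb R^d$.

Let $B$ be the closure of the set of points of the triangle $xyz$ that lie in bad cells. It is nonempty, compact, and disjoint from $C_a$. Move $z'$ from $y$ toward $z$ until $[x,z']$ first meets $B$, at a point $p$. Then $z'\ne y$, and $p$ is not an endpoint of $[x,z']$.

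The hyperplanes through $p$ cut $\Pi_0$ into open sectors, on each of which $f_p$ is constant. By the choice of $z'$, the points of $\Pi$ near $p$ and strictly on $y$'s side of $[x,z']$ lie in no bad cell. So $f_p=a$ on every sector that meets the corresponding open half-plane.

Since $x$ lies on no hyperplane, the directions $\pm(p-x)$ are interior to sectors. These sectors extend beyond the half-plane, so $f_p=a$ on strictly more than a half-plane. Since $p\in B$, we also have $f_p\ne a$ on some sector.

The sectors are therefore bounded by at least two distinct lines. Hence the intersection $E$ of the hyperplanes through $p$ satisfies $\mathbb R^d=E\oplus\Pi_0$. The function $f_p$ is invariant under translation by $E$, and the projection of $Z$ onto $\Pi_0$ along $E$ is a nondegenerate centered Gaussian. Thus $\frac12<\Pr[f_p(Z)=a]<1$, contradicting Lemma 2. ■

The last step is essentially the separation argument of Young (1975). We include a proof because our hypotheses differ from his.

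**Lemma 4** *A neutral hyperplane rule with convex winning regions agrees with a scoring rule on all cells.*

**Proof:** By neutrality, all winning regions are nonempty. Since they are disjoint open convex cones, there are linear functionals $h_{ab}=-h_{ba}$ with $h_{ab}>0$ on $C_a$. Replace $h_{ab}(x)$ by $\sum_\rho h_{\rho a,\rho b}(\rho x)$. This preserves both properties and ensures that $h_{\rho a,\rho b}(\rho x)=h_{ab}(x)$.

The coefficient of a ranking in $h_{ab}$ is now a function $\varphi(i,j)=-\varphi(j,i)$ of the positions of $a$ and $b$. In particular, $h_{ab}$ vanishes on the all-ones vector $\mathbf 1$.

Suppose that $\gamma=\varphi(i,j)+\varphi(j,k)+\varphi(k,i)\ne0$ for some distinct positions. Given alternatives $a,b,c$, take a ranking that places them in positions $i,j,k$. Let $x$ be the signed sum of its six images under permutations of $\{a,b,c\}$. Then
$$h_{ab}(x)=h_{bc}(x)=h_{ca}(x)=2\gamma .$$
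Any other pair of alternatives is fixed pointwise by a transposition in $\{a,b,c\}$. That transposition sends $x$ to $-x$, so the pair's functional vanishes at $x$.

Number the alternatives $1,\dots,m$. Add up these vectors for the triples $(1,l,l+1)$ with $2\le l<m$, and divide by $-2\gamma$. The result has $h_{12}=h_{23}=\dots=h_{m1}=-1$. Adding a large multiple of $\mathbf 1$ gives a point of $O$ with a neighborhood that meets no winning region. This is impossible, since the cells are dense in $O$.

So $\gamma=0$ for all triples of positions. Setting $s_m=0$ and $s_i=\varphi(i,m)$ gives $\varphi(i,j)=s_i-s_j$, that is, $h_{ab}=S_a-S_b$. Hence $a$ is the unique scoring winner throughout $C_a$. ■

Lemmas 3 and 4 complete the proof of Theorem 2. ■

The hypotheses are easy to check for familiar rules. *STV* repeatedly eliminates the remaining alternative with the fewest first places. *Bucklin* finds the least $j$ such that some alternative is in the top $j$ positions of a majority of votes, and elects the alternative with the most such appearances.

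**Corollary 1** *For every $m\ge3$, plurality with runoff, STV, and Bucklin have reversals for every ranked pair.*

**Proof:** These are neutral hyperplane rules. Let $\mathbf 1_a$ be the sum of the rankings with $a$ first. We claim that adding a positive multiple of $\mathbf 1_a$ preserves a win by $a$ in which no ties occur.

For the first two rules, the new votes stay with $a$ throughout. For Bucklin, the deciding level is at most $\lfloor m/2\rfloor+1$. At an earlier level $j$, a rival appears in a fraction $(j-1)/(m-1)<\frac12$ of the new votes, so it gains no majority. At the original deciding level, $a$ keeps both its majority and its lead.

Hence $C_a+t\mathbf 1_a\subseteq C_a$ for $t\ge0$. Every point of $C_a$ is thus joined within $C_a$ to the convex set where $a$ has a majority of first places. That set lies in $C_a$, so the rules are connected.

Suppose that one of them agrees with a scoring rule on all cells. Take two votes, one with $a$ first and $b$ in position $j$, and one with $b$ first and $a$ in position $i$. This profile is a limit of points where $a$ has a majority, so $s_i\ge s_j$ for all $i,j\ge2$. The scoring rule must therefore be plurality.

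Now take four votes $a\succ b\succ\cdots$, three votes $b\succ c\succ\cdots$, and two votes $c\succ b\succ\cdots$. Near this profile, plurality elects $a$ and all three rules elect $b$. This is a contradiction, and Theorem 2 applies. ■

**Discussion.** No other statistic can replace $\mu/\sigma$ for these rules. Choose $p$ on exactly one hyperplane, between cells with different winners. There Lemma 1 gives limiting accuracy $\Phi(c/\tau)$ for some $c>0$, so the lower noise level is strictly better. Thus, of any two methods with different ratios, each is better than the other in some large elections.

## Evaluation under Condorcet-Consistent Rules

Let $M_{ab}(x)$ be the weight in $x$ of the rankings that prefer $a$ to $b$, minus the weight of the others. Let
$$W_a=\{x\in\mathbb R^d: M_{ab}(x)>0\text{ for all }b\ne a\}.$$
A rule is *Condorcet-consistent* if it elects $a$ on every profile in $W_a$. Swapping two adjacent alternatives in a vote changes only their own margin. Hence the functionals $M_{ab}$, one for each unordered pair, are linearly independent, and margins can be prescribed freely (compare McGarvey 1953).

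Outside the sets $W_a$, such a rule may be arbitrarily irregular and may depend on the number of votes. The geometry of the previous section is then unavailable.

**Theorem 3** *Let $m\ge3$.*

*(i) For every $\lambda>1$, there are $\epsilon>0$ and finitely many ranked pairs, each with $\tau_2/\tau_1=\lambda$, such that every Condorcet-consistent rule has a reversal of size $\epsilon$ for one of these pairs. The distributions can be taken to have mean 1 and finite support.*

*(ii) Every Condorcet-consistent hyperplane rule has a reversal for every ranked pair.*

Part (ii) covers maximin, Copeland, ranked pairs, and the Kemeny winner, with ties broken in a fixed order. Part (i) also covers Dodgson's rule, which is not a hyperplane rule.

**Proof:** We work near a base point at which all margins vanish. We show that, in the absence of reversals, every winner near this point must have a nonnegative weighted Borda score to first order. This constraint then forces a reversal at a smaller scale.

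We first choose a base point near which Condorcet winners usually exist. Number the alternatives $1,\dots,m$, and write $W_T=\bigcup_{a\in T}W_a$ and $W=\bigcup_aW_a$.

**Lemma 5** *There is a base point $p\in O$ with all margins zero such that, for every nonempty $T\subseteq\{1,\dots,m-1\}$ and $i=\max T$,*
$$\mathbb E\big[M_{im}(Z);\,Z\in W_T\big]>\mathbb E\big[\,|M_{im}(Z)|;\,Z\notin W\big]. \tag{4}$$

**Proof:** Consider the $2^{m-1}$ rankings in which each $i<m$ is either above all of $i+1,\dots,m$ or below all of them. Let $q$ be the uniform distribution on these rankings, and let $p=q+\eta\mathbf 1$. All margins of $p$ vanish.

First take $\eta=0$. Then $M_{ij}(Z)=G_i$ for all $j>i$, where $G_1,\dots,G_{m-1}$ are independent standard Gaussians. Almost surely there is a Condorcet winner: the first $i$ with $G_i>0$, or $m$ if there is none. So the right side of (4) is 0. For $j<i$, the event $Z\in W_j$ is independent of $G_i$. So the left side is $2^{1-i}/\sqrt{2\pi}>0$.

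Now couple the vectors for different $\eta$ by writing $Z_r=\sqrt{p_r}\,N_r$ with fixed standard Gaussians $N_r$. The sets $W_a$ are open, so both sides of (4) are continuous at $\eta=0$ by dominated convergence. Any sufficiently small $\eta>0$ works. ■

Fix this $p$. The next lemma is the Gaussian form of the theorem. In it, $g_a$ describes how often $a$ is elected, and $K_a$ describes where $a$ can be the correct winner.

**Lemma 6** *Let $g_a:\mathbb R^d\to[0,1]$ be measurable and let $K_a$ be closed. Suppose that, almost everywhere, $\sum_ag_a=1$, $g_a=1$ on $W_a$, and $g_a=0$ outside $K_a$. Put $u_a(x,t)=\mathbb E\,g_a(x+tZ)$. Then, for every $\lambda>1$, there are $a$, $x\in K_a$, and $j\in\mathbb Z$ with*
$$u_a(x,\lambda^j)<u_a(x,\lambda^{j+1}).$$

**Proof:** Suppose instead that $u_a(x,\lambda^j)$ is nonincreasing in $j$ whenever $x\in K_a$. The open set $W_a\setminus K_a$ has measure zero and is therefore empty. So $K_a$ contains $\overline{W_a}$, and in particular the origin.

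*Step 1: a linear constraint on winners.* The $m$ sequences $u_a(0,\lambda^j)$ are nonincreasing and sum to 1, so each is constant. For $x\in K_a$, Equation (1) now gives
$$u_a(x,1)\ge\lim_{j\to\infty}u_a(x,\lambda^j)=u_a(0,1).$$
Let $L_a$ be the derivative of $u_a(\cdot,1)$ at the origin. By Taylor's theorem, there is a constant $\kappa$ with
$$L_a(x)\ge-\kappa|x|^2\quad\text{for all }x\in K_a. \tag{5}$$

*Step 2: the $L_a$ are weighted Borda scores.* Applying (5) to small multiples of $x$ shows that $L_a\ge0$ on the cone $\overline{W_a}$. By Farkas' lemma,
$$L_a=\sum_{b\ne a}w_{ab}M_{ab}\quad\text{with }w_{ab}\ge0 .$$
Since $\sum_aL_a=0$, linear independence of the margins gives $w_{ab}=w_{ba}$.

Let $\Gamma$ be the graph whose edges are the pairs of positive weight. We claim that it is connected. Otherwise, some component $T$ omits $m$, and $\sum_{a\in T}L_a=0$. Differentiating the Gaussian density gives
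$$L_a(x)=\mathbb E\Big[g_a(Z)\sum_r Z_rx_r/p_r\Big].$$
Let $i=\max T$. Set $x_r=p_r$ if $r$ prefers $i$ to $m$, and $x_r=-p_r$ otherwise. Then
$$\sum_{a\in T}L_a(x)=\mathbb E\Big[M_{im}(Z)\sum_{a\in T}g_a(Z)\Big].$$
The inner sum is 1 on $W_T$, is 0 on the rest of $W$, and lies in $[0,1]$ elsewhere. By (4), the expectation is positive. This contradiction proves the claim.

*Step 3: a point with only two contenders.* Let $c$ be a leaf of a spanning tree of $\Gamma$, so that $\Gamma-c$ is connected. Let $b$ be a neighbor of $c$, and choose $a\notin\{b,c\}$.

The range of the weighted Laplacian of a connected graph consists of all vectors with sum zero. Hence there are numbers $\nu_e$, for $e\ne c$, with
$$\sum_{e'\notin\{c,e\}}w_{ee'}(\nu_e-\nu_{e'})=-1\quad\text{for all }e\notin\{a,c\}.$$
At a maximum of $\nu$, the sum on the left is nonnegative. So $a$ is the unique maximizer.

Choose $x$ with $M_{ce}(x)=0$ for all $e\ne c$, and with $M_{ee'}(x)=\nu_e-\nu_{e'}$ for $e,e'\ne c$. For all $e\notin\{a,c\}$, we then have
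$$M_{ac}(x)=0,\qquad M_{ae}(x)>0,\qquad L_c(x)=0,\qquad L_e(x)=-1. \tag{6}$$

*Step 4: an upper bound.* Suppose that $M_{ac}(y)=0$, and that $a$ and $c$ both beat all other alternatives at $y$. Near $y$, the sign of $M_{ac}$ determines whether the Condorcet winner is $a$ or $c$. So $y\in K_a$, and $u_a(y,t)\to\frac12$ as $t\to0$. Monotonicity gives $u_a(y,\lambda^j)\le\frac12$ for all $j$. Every positive multiple of $x$ is a limit of such points $y$, so
$$u_a(\delta x,\lambda^j)\le\tfrac12\quad\text{for all }\delta>0\text{ and }j\in\mathbb Z. \tag{7}$$

*Step 5: a conflicting lower bound.* Let $t\to0$ through powers of $\lambda$, and put $Y=t^{2/3}x+tZ$. Fix the value of $Z$, so that $|Y|^2=O(t^{4/3})$. By (5) and (6), the following hold for all small $t$.

- For $e\notin\{a,c\}$, we have $L_e(Y)=-t^{2/3}+O(t)$, so $Y\notin K_e$.
- If $L_c(Z)<0$, then $L_c(Y)=tL_c(Z)<-\kappa|Y|^2$, so $Y\notin K_c$.
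- If $M_{ca}(Z)<0$, then $Y\in W_a$.

We have $g_a=1$ almost everywhere on $W_a$, and also almost everywhere outside $\bigcup_{e\ne a}K_e$. Since $Y$ has a density, Fatou's lemma gives
$$\liminf_{t\to0}u_a(t^{2/3}x,t)\ge\Pr\big[L_c(Z)<0\text{ or }M_{ca}(Z)<0\big].$$
Because $w_{cb}>0$ and $b\ne a$, the functionals $L_c$ and $M_{ca}$ are linearly independent. The right side therefore exceeds $\frac12$, contradicting (7). ■

We can now prove part (ii). All margins of $p$ vanish, so a Condorcet-consistent hyperplane rule has $f_p=a$ almost everywhere on $W_a$. Let $g_a$ be the indicator of $\{f_p=a\}$, and let $K_a$ be the closure of that set. If some ranked pair had no reversal, Inequality (3) would contradict Lemma 6.

For part (i), we need distributions $\pi^{(j)}$, $j\in\mathbb Z$, with mean 1 and standard deviation $\lambda^j$. Choose an integer $l>\lambda^{2j}+1$ and put $\theta=\lambda^{2j}/(l(l-1))$. Let $\pi^{(j)}$ give the values $0,1,l$ the probabilities $(l-1)\theta$, $1-l\theta$, and $\theta$.

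We claim that some integer $k$ has the following property. For every Condorcet-consistent rule and every $n\ge k$, there are $j$ and $x$ with $|j|\le k$, $|x|\le k$, and
$$\operatorname{acc}(\pi^{(j+1)},P_n(x))>\operatorname{acc}(\pi^{(j)},P_n(x))+1/k. \tag{8}$$
This implies (i) with $\epsilon=1/k$, since some $j$ occurs for infinitely many $n$.

Suppose that the claim fails for every $k$, as witnessed by a rule $F_k$ and a size $n_k\ge k$. Let $g_a^k$ be the indicator of
$$A_a^k=\{x:F_k(P_{n_k}(x))=a\}.$$
By weak-* compactness in $L^\infty$, we may pass to a subsequence along which each $g_a^k$ converges weak-* to a function $g_a$. These limits are nonnegative and sum to 1. Along this subsequence, define
$$K_a=\bigcap_N\overline{\bigcup_{k\ge N}A_a^k}.$$

Every point outside $K_a$ has a neighborhood on which $g_a^k$ is eventually 0. On each compact subset of $W_a$, Condorcet consistency makes $g_a^k$ eventually 1. So Lemma 6 applies and yields $a$, $x\in K_a$, and $j$. Along a further subsequence, there are points $x_k\in A_a^k$ with $x_k\to x$.

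Fix $i\in\{j,j+1\}$, and let $V$ be the votes cast by $P_{n_k}(x_k)$ under $\pi^{(i)}$. Let $U$ be independent and uniform on $[0,1)^d$, and let $\psi_k$ be the density of $(V+U-n_kp)/\sqrt{n_k}$. Since $\lfloor V+U\rfloor=V$, the accuracy under $F_k$ is exactly $\int g_a^k\psi_k$.

We now use the local limit theorem (Durrett 1991). For a sum $X$ of $N$ i.i.d. integer variables with finite variance whose support contains 0 and 1, it states that
$$\sup_{v\in\mathbb Z}\Big|\sigma\sqrt N\,\Pr[X=v]-\Phi'\Big(\frac{v-N\mu}{\sigma\sqrt N}\Big)\Big|\to0 .$$
Applied to the independent coordinates of $V$, it shows that $\psi_k$ converges pointwise to the density of $x+\lambda^iZ$. By Scheffé's lemma, it also converges in $L^1$. The accuracy therefore tends to $u_a(x,\lambda^i)$.

Since $u_a(x,\lambda^j)<u_a(x,\lambda^{j+1})$, Inequality (8) holds for $F_k$, $n_k$, $j$, and $x_k$ once $k$ is large. This contradicts the choice of $F_k$ and $n_k$. ■

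## Size of Reversals

The previous results show that reversals exist. We now show that they can be almost total, even between methods whose ratios are very close.

**Theorem 4** *For every ranked pair and every $\epsilon\in(0,\frac12)$, there is a diverse sequence of STV elections with $m=O(\log(1/\epsilon))$ alternatives along which*
$$\operatorname{acc}(\pi_1,P)\le\epsilon\quad\text{and}\quad\operatorname{acc}(\pi_2,P)\ge1-\epsilon .$$
*The implied constant depends on the pair.*

For instance, with enough alternatives, STV can almost always elect the correct winner at 98% turnout and almost never at 99% turnout.

**Proof:** Fix integers $1\le\ell<k$ and put $s=k+3$. The alternatives are $a$, $b$, and $k$ pairs $c_i,d_i$. Let $q$ have the following weights, with each ranking completed in a fixed way.

| Weight | Ranking |
|---|---|
| $s$ | $d_i\succ c_i\succ a\succ b\succ\cdots$, for each $i$ |
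| $s-1$ | $c_i\succ d_i\succ a\succ b\succ\cdots$, for each $i$ |
| $1$ | $c_i\succ a\succ b\succ\cdots$, for each $i$ |
| $s+1$ | $a\succ b\succ\cdots$ |
| $s+\ell+\frac12$ | $b\succ a\succ\cdots$ |

The base point is $p=q+\eta\mathbf 1$. The second term adds equally to all remaining tallies in every round, so we omit it from the tallies below.

Consider STV near $p$. Members of an intact pair have tallies close to $s$. All other remaining alternatives have tallies close to $s+1$ or higher. So the first $k$ rounds eliminate one member of each pair. Let $J$ be the number of pairs in which this member is $c_i$.

At that point, up to the perturbation, $a$ has $s+1+J$ and $b$ has $s+\ell+\frac12$. Both numbers are at most $2s-2$, and every other survivor has $2s-1$ or $2s$. So the weaker of $a$ and $b$ is eliminated next, and the stronger rises to at least $2s+2$. While it remains, no other tally exceeds $2s$, so it wins. Hence $a$ wins exactly when $J\ge\ell$.

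For a perturbation $y$, let $D_i(y)$ be its weight on the listed rankings headed by $c_i$, minus its weight on the listed ranking headed by $d_i$. Let $R(y)$ be its total absolute weight on unlisted rankings. While pair $i$ is intact, the difference between its two tallies is within $R(y)$ of $D_i(y)$. So if $|D_i(y)|>R(y)$ for all $i$, then $J=\#\{i:D_i(y)<0\}$.

Choose $x^0$ with $R(x^0)=0$, with $D_i(x^0)=0$ for $i\le\ell$, and with $D_i(x^0)=\sqrt{2s}$ for $i>\ell$. Choose points $x^\eta$ off the hyperplanes, tending to $x^0$ as $\eta\to0$, with $D_i(x^\eta)<-R(x^\eta)$ for $i\le\ell$. For small $\eta$, these points have $J=\ell$, so $f_p(x^\eta)=a$.

By Lemma 1, the accuracy on $P_n(x^\eta)$ tends to $\Pr[f_p(x^\eta+\tau Z)=a]$. As $\eta\to0$, the quantity $R(x^\eta+\tau Z)$ tends to 0 in probability, and the $D_i(Z)$ tend to independent $N(0,2s)$ variables. The limiting accuracy therefore tends to
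$$\Pr\big[\operatorname{Bin}(\ell,\tfrac12)+\operatorname{Bin}(k-\ell,\theta)\ge\ell\big],\qquad\theta=\Phi(-1/\tau), \tag{9}$$
where the two binomials are independent.

The two methods have $\theta_1<\theta_2$. Choose $\ell$ so that $\ell=(\theta_1+\theta_2)(k-\ell)+O(1)$. The mean of the sum in (9) is then
$$\ell+(k-\ell)\Big(\theta-\frac{\theta_1+\theta_2}{2}\Big)+O(1).$$
This is $\ell-\Omega(k)$ for $\pi_1$ and $\ell+\Omega(k)$ for $\pi_2$. By Hoeffding's inequality, (9) is at most $e^{-\Omega(k)}$ for $\pi_1$ and at least $1-e^{-\Omega(k)}$ for $\pi_2$. It remains to choose $k=O(\log(1/\epsilon))$ large enough, then $\eta$ small, and then $n$ large. ■

## Future Work

The profiles found in Theorem 3 need not have a Condorcet winner. We do not know whether some Condorcet-consistent rule avoids reversals on all profiles that have one. The constant in part (i) comes from compactness, so it would also be useful to find an explicit bound, and to identify the Condorcet-consistent rules whose reversals are smallest.

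Theorem 2 does not classify rules with curved boundaries or disconnected winning regions. Finally, our reversals occur in elections that are close in at least two comparisons at once. Experiments on real ranked ballots could show how often a designer would meet them.
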